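# Efficiency of Correlation-Adjusted GCV for Bivariate Smoothing with Strongly Correlated Errors

Claude

*Autonomous unpublished manuscript*

**Summary.** The correlation-adjusted generalized cross-validation (GCV) criterion is justified when the correlation range is negligible compared with the bandwidth, but it is also used when the two are comparable. We ask how much it can then lose, measuring accuracy by the effective number of observations, the error variance divided by the risk. Consider bivariate smoothing with a radial kernel having a decreasing log-concave profile, and a correctly specified correlation function that is a mixture of Gaussians. In the dense-design limit, the minimizer of the expected criterion loses at most *one* effective observation, whatever the trend and the range. This constant is sharp, and it fails in every dimension above two. For smooth trends and a search over all scales, the limiting risk is at most twice the optimal risk. For the Gaussian kernel with one bandwidth parameter, the exact worst factor is 1.407…. The one-observation bound carries over to the data-driven local linear estimator, up to a factor $1+o(1)$ and an explicit remainder. That result assumes Gaussian errors, a random design, a compactly supported kernel and a bandwidth grid that excludes near-interpolation.

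**Key words:** local linear regression; generalized cross-validation (GCV); effective sample size; oracle inequality; Gaussian scale mixture.

## 1. Introduction

In environmental surveys, the errors around a spatial trend often remain correlated over distances as large as any reasonable smoothing window. Francisco-Fernández and Opsomer (2003) proposed to select the bandwidth matrix for such data by replacing $\mathrm{tr}(S)$ with $\mathrm{tr}(SR)$ in the GCV criterion of Craven and Wahba (1979). Here $S$ is the smoother matrix and $R$ is the correlation matrix. Their theory shows that the adjusted criterion is asymptotically unbiased when the correlation range shrinks faster than the bandwidth.

Their simulations go well beyond this theory. At the strongest correlation they consider, even the best bandwidth has a risk of 58% of the error variance. The expansion that links GCV to the risk does not apply there, and yet the adjusted criterion is 96% efficient. This article asks whether there is a guarantee behind that behavior: how much can the adjusted criterion lose when the correlation is not weak?

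Let $N$ be the error variance divided by the risk of a fit. Averaging $N$ independent replicates at each site would give the same accuracy, so we call $N$ the effective number of observations. For the usual radial kernels and for Gaussian mixtures, which include the exponential, Matérn and rational quadratic models, we prove that in the dense-design limit

$$N(\text{selected bandwidth})\ \ge\ N(\text{best bandwidth})-1 .$$

This is a property of the plane. With a Gaussian kernel in dimension $D\ge2$, the exact worst-case loss is $(2^{D/2}-1)^2$.

The adjustment goes back to Altman (1990) for time series. For independent errors, Li (1985) interpreted GCV through a "nil-trace" estimator and through mixtures of the fit with the raw data, and Li (1986) proved asymptotic optimality for ridge regression. We use both of his interpretations. For correlated errors, Hall et al. (1995), De Brabanter et al. (2018) and Liu and Kong (2025) obtain asymptotically optimal bandwidths by other criteria, in regimes where the risk is negligible compared with the error variance. Caron et al. (2021) and Caron Parte et al. (2026) prove oracle inequalities with unspecified constants for penalized projection estimators. Atanasov et al. (2024) show that earlier GCV corrections misestimate the prediction risk of ridge regression with correlated samples. To our knowledge, no efficiency bound has been available for the adjusted GCV bandwidth when the range is comparable to the bandwidth.

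Section 2 describes the criterion and proves the bounds in the dense-design limit. Section 3 treats the data-driven bandwidth, and Section 4 considers other dimensions and correlation functions. Section 5 returns to the published simulations. Proofs are in the Appendix.

## 2. Bandwidth Selection under Strong Correlation

### 2.1 *Review of the Correlation-Adjusted Criterion*

Let $Y_i=m(X_i)+\varepsilon_i$, $i=1,\dots,n$, with $X_i\in\mathbb R^2$. Given the locations, the errors have mean zero and covariance matrix $\sigma^2R$, where $R_{ij}=\rho(X_i-X_j)$. Let $S$ be the local linear smoother matrix with kernel $K$ and symmetric positive definite bandwidth matrix $H$. Write $\mathbf m=(m(X_i))_i$ and $\|v\|_n^2=n^{-1}\sum v_i^2$, and put

$$\mu_n=\frac{\mathrm{tr}(SR)}n,\qquad \nu_n=\frac{\mathrm{tr}(SRS^T)}n,\qquad b_n=\frac{\|S\mathbf m-\mathbf m\|_n^2}{\sigma^2}.$$

The mean average squared error (MASE) is $\sigma^2r_n$, with $r_n=b_n+\nu_n$. The adjusted criterion and its conditional expectation are

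$$\mathrm{GCV}_c(H)=\frac{\|Y-SY\|_n^2}{(1-\mu_n)^2},\qquad \mathrm E\,\mathrm{GCV}_c=\sigma^2(1+g_n),\qquad g_n=\frac{r_n-\mu_n^2}{(1-\mu_n)^2}.$$

Unlike Mallows' $C_p$, the criterion does not require $\sigma^2$. The price is that it targets $g_n$ instead of $r_n$.

We use the following assumptions.

- *A*1. $K(u)=k(|u|^2)$ is a probability density, and $k$ is nonincreasing and log-concave on $[0,\infty)$.
- *A*2. $\rho(0)=1$, $\rho\not\equiv1$, and $\rho(u)=\int\exp(-u^TAu)\,\Pi(dA)$ for $u\ne0$, where $\Pi$ is a measure of mass at most one on the positive semidefinite matrices.

A1 covers the uniform, Epanechnikov, biweight, triweight and Gaussian kernels. A2 covers every continuous nonconstant isotropic model that is valid in all dimensions (Schoenberg, 1938). It also allows geometric anisotropy, nested structures and a nugget effect, which is the missing mass of $\Pi$.

### 2.2 *Efficiency in the Dense-Design Limit*

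Let $U,U'$ be independent with density $K$. When each window contains many observations, $\mu_n$ and $\nu_n$ are replaced by

$$\mu(H)=\mathrm E\rho(HU),\qquad \nu(H)=\mathrm E\rho\{H(U-U')\}.$$

Result 4 below makes this limit precise. Let $b(H)\ge0$ be an arbitrary squared bias, and define

$$r=b+\nu,\qquad g=\frac{r-\mu^2}{(1-\mu)^2},\qquad N=\frac1r .$$

Given a set $\mathcal C$ of candidates, let $\tilde H$ minimize $g$ over $\mathcal C$, let $r^*=\inf_{\mathcal C}r$, and put $N^*=1/r^*$. We call $N^*-N(\tilde H)$ the *loss*.

For $r>\mu^2$, direct calculation gives

$$1+\frac1g=N+\Lambda,\qquad \Lambda=\frac{(r-\mu)^2}{r(r-\mu^2)}\ge0. \tag{1}$$

The left side is the effective number of observations of the best combination $aY+(1-a)SY$, in line with Li (1985). Thus the criterion selects the best bandwidth for a different estimator, and the loss is at most $\Lambda(\tilde H)$. The problem is to bound $\Lambda$.

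**Result 1.** *Under A1 and A2 in the plane, for every $H$,*

$$\mu\le F(\nu),\qquad\text{where } F(x)=\frac{2x}{1+x}. \tag{2}$$

*Hence $g\ge r$, and for every bias function and every candidate set,*

$$N(\tilde H)\ge N^*-1 .$$

*Equivalently, $r(\tilde H)\le r^*/(1-r^*)$ whenever $r^*<1$. For no kernel satisfying A1 can the constant 1 be lowered, even with the exponential model, a quadratic trend and two candidates.*

The proof writes $\mu$ and $\nu$ as mixtures of the probability of zero and the collision probability of a mixed Poisson distribution. This representation is particular to two dimensions. The extremal distribution is geometric, as in the entropy comparisons of Melbourne and Tkocz (2020).

Result 1 says little when $N^*$ is close to one. For smooth trends this gap can be closed. With the trend measured in units of $\sigma$, the limiting squared bias is

$$b(H)=\frac{\kappa^2}4\int\big[\mathrm{tr}\{H^2\nabla^2m(x)\}\big]^2f(x)\,dx,\qquad \kappa=\int u_1^2K(u)\,du, \tag{3}$$

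where $f$ is the design density. In the next result, the infimum of $g$ may be approached along $hH$ as $h\to0$. In that case $r(\tilde H)$ means $\lim_{h\to0}r(hH)$.

**Result 2.** *Let A1 and A2 hold in the plane. Suppose that $\mathcal C$ is closed under multiplication by positive scalars and that $b(hH)=h^4b(H)>0$ on $\mathcal C$.*

*(a) Every minimizer $\tilde H$ satisfies $r(\tilde H)\le2r^*$.*

*(b) If $K$ is Gaussian and $\mathcal C=\{hH_0:h>0\}$, then $r(\tilde H)\le r^*/c_0$, where*

$$c_0=\min_{z\ge0}\Big(z^2+\frac1{1+2z}\Big)=0.7107\ldots,\qquad \frac1{c_0}=1.407\ldots$$

*Equality is attained for a Gaussian correlation function.*

## 3. The Data-Driven Bandwidth

We now return to the local linear estimator, including its boundary behavior, and to the random criterion. The trend, the variance and the correlation function $\rho_n$ may all change with $n$. No smoothness of the trend is required.

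- *A*3. The $X_i$ are independent, with a continuous positive density $f$ on a compact convex set $\Omega\subset\mathbb R^2$ with nonempty interior. Given the locations, the errors are Gaussian. The profile $k$ is positive on $[0,1)$ and zero on $(1,\infty)$.
- *A*4. $\mathcal H_n$ is a nonrandom set of bandwidth matrices whose size is at most polynomial in $n$. Uniformly on $\mathcal H_n$, the ratio $\lambda_{\max}(H)/\lambda_{\min}(H)$ is bounded, $\lambda_{\max}(H)\to0$, and $n|H|/\log^2n\to\infty$.

As Francisco-Fernández and Opsomer recommend, we keep the denominator of the criterion away from zero. Fix $\epsilon_0>0$, and let $\mathcal H_n'$ be any nonempty, possibly data-dependent, subset of $\{H\in\mathcal H_n:1-\mu_n(H)\ge\epsilon_0\}$. Let $\hat H$ minimize $\mathrm{GCV}_c$ over $\mathcal H'_n$, and put

$$r_n^*=\min_{\mathcal H_n'}r_n,\qquad \eta_n=\lambda_{\max}(R)/n .$$

**Result 3.** *Let A1, A3 and A4 hold, and let each $\rho_n$ satisfy A2. For every $\theta>0$ there is a constant $C$ such that, with probability tending to one, $r_n^*<1$ implies*

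$$\max\Big\{r_n(\hat H),\ \frac{\|S_{\hat H}Y-\mathbf m\|_n^2}{\sigma^2}\Big\}\le(1+\theta)\frac{r_n^*}{1-r_n^*}+C\eta_n\log n .$$

*The same holds if $R$ is replaced in the criterion by an estimate $\hat R$ satisfying*

$$\max_{\mathcal H_n'}\frac{|n^{-1}\mathrm{tr}(S\hat R)-\mu_n|}{\min(r_n,1)}=o_p(1).$$

**Corollary.** *If in addition $\eta_n\log n=o_p(r_n^*)$, then $1/r_n(\hat H)\ge\{1-o_p(1)\}(1/r_n^*-1)$. If also $r_n^*\to0$ in probability, then $r_n(\hat H)/r_n^*\to1$ in probability.*

The corollary requires neither integrability of the correlation function nor a range smaller than the bandwidth. For the model $\exp(-|u|/\ell_n)$, its condition on $\eta_n$ holds as soon as $\ell_n$ and the largest bandwidth are $o(1/\log n)$, whatever their ratio. This is verified after the proof of Result 3.

The next result shows that the limit of Section 2.2 is attained. It follows that the term $r_n^*/(1-r_n^*)$ in Result 3 cannot be improved.

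**Result 4.** *Let A1–A4 hold with $\rho_n=\rho(\cdot/\ell_n)$, $\sigma=\ell_n^2$ and $\mathcal H_n=\ell_n\mathcal C$. Here $\rho$, the finite set $\mathcal C$ and the trend $m\in C^2(\Omega)$ are fixed. If $\eta_n\log n=o_p(1)$, then for each $H\in\mathcal C$, with $b$ given by (3),*

$$r_n(\ell_nH)\to r(H),\qquad \frac{\mathrm{GCV}_c(\ell_nH)-\|\varepsilon\|_n^2}{\sigma^2}\to g(H)$$

*in probability.*

## 4. Other Dimensions and Correlation Functions

The definitions of Section 2.2 make sense in any dimension $D$. The following result shows what the dimension and assumption A2 contribute.

**Result 5.** *Let $D\ge2$, and let $K$ be a bounded, radially nonincreasing density with finite variance. Consider the supremum of the loss over bias functions, candidate sets and a given class of correlation functions.*

*(a) For the class A2, the supremum is at least $D/2$. For the Gaussian kernel it equals $(2^{D/2}-1)^2$.*

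*(b) For the class of all continuous, nonnegative, nonconstant correlation functions, it is finite if $K$ has compact support.*

*(c) For the hole-effect model $\rho(u)=J_0(|u|)$ in the plane, it is infinite. With scalar bandwidths and $b(hI)=\beta h^4$, the infimum of $g$ is approached only as $h\to0$, for every $\beta>0$. The selected risk is then $1$, while $r^*\to0$ as $\beta\to0$.*

Part (b) covers the spherical model. Together, (b) and (c) show that, for compactly supported kernels, an unbounded limiting loss requires negative correlations.

## 5. Example

Table 1 expresses the simulation results of Francisco-Fernández and Opsomer (2003, Tables 2 and 4) as effective numbers of observations. That study used $n=400$, $\sigma=0.4$ and the Epanechnikov kernel, and both of its correlation models satisfy A2. The criterion $\mathrm{GCV}_{ce}$ uses a fitted exponential model.

| Correlation | Best bandwidth | $\mathrm{GCV}_c$ | $\mathrm{GCV}_{ce}$ | Unadjusted GCV |
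|---|---|---|---|---|
| Exponential, $a=5$ | 1.72 | 1.66 | 1.67 | 1.21 |
| Exponential, $a=20$ | 4.39 | 4.22 | 3.99 | 2.07 |
| Exponential, $a=40$ | 7.79 | 7.46 | 7.08 | 3.97 |
| Exponential, $a=200$ | 11.87 | 11.23 | 10.96 | 11.06 |
| Rational quadratic, $b=160$ | 2.43 | 2.29 | 2.04 | 1.38 |
| Rational quadratic, $b=800$ | 4.73 | 4.56 | 3.42 | 1.92 |

**Table 1.** *Values of $\sigma^2/\mathrm{MASE}$ computed from the published simulation means.*

The loss of $\mathrm{GCV}_c$ is below one in every row, whereas unadjusted GCV loses as much as 3.8. The loss of $\mathrm{GCV}_{ce}$ exceeds one only in the last row, where the fitted model is misspecified. These values include sampling and boundary effects, so they illustrate our asymptotic results without being implied by them.

## 6. Conclusion

For bivariate smoothing under A1 and A2, the systematic error of the adjusted GCV criterion costs at most one effective observation. When $N^*$ is large, this gives the usual asymptotic optimality. When $N^*$ is small, it gives a guarantee where the usual expansion provides none.

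We have not shown that any particular variogram estimator meets the condition on $\hat R$ in Result 3. The remainder in that result need not vanish if the correlation function stays fixed on a fixed domain. We also do not know the best constant in Result 2(a).

## A. Proofs

We first record two facts that hold in every dimension for radially nonincreasing $K$ under A2.

*Reduction to isotropic Gaussians.* Put $V=|U|^2$ and $W=|U-U'|^2$. There is a random variable $s\in[0,\infty]$, independent of $(U,U')$ and with law depending on $H$, such that for all $t>0$,

$$\mu(\sqrt t\,H)=\mathrm Ee^{-tsV},\qquad \nu(\sqrt t\,H)=\mathrm Ee^{-tsW}. \tag{4}$$

To see this, fix $A$ and put $B=HAH$. Then $e^{-u^TBu}=\mathrm E\cos(\omega^Tu)$, where $\omega=\sqrt2B^{1/2}Z$ and $Z$ is standard normal. This component contributes $\mathrm E\hat K(\sqrt t\,\omega)$ to $\mu$ and $\mathrm E\hat K(\sqrt t\,\omega)^2$ to $\nu$, where the Fourier transform $\hat K$ is real and radial. Now $|\omega|^2=2|Z|^2\,\Theta^TB\Theta$, with $\Theta=Z/|Z|$ independent of $|Z|$. Given $\Theta$, the law of $|\omega|$ is therefore the one obtained from $B=sI$ with $s=\Theta^TB\Theta$. Integrating over $A$, and assigning the nugget to $s=\infty$, gives (4). We write $\mu_s=\mathrm Ee^{-sV}$ and $\nu_s=\mathrm Ee^{-sW}$ for fixed $s$.

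*A maximum at the origin.* Anderson's (1955) inequality states that the integral of a symmetric unimodal density over a translate of a symmetric convex set is largest when the set is centered. Each function $e^{-u^TBu}$ is a mixture of indicators of such sets. Hence

$$\xi(u):=\mathrm E\rho\{H(u-U')\}\le\xi(0)=\mu,\qquad \nu=\mathrm E\xi(U)\le\mu. \tag{5}$$

**Proof of Result 1:** Since $F$ is concave, (4) and Jensen's inequality reduce (2) to

$$\nu_s\ge\mu_s/(2-\mu_s),\qquad 0<s<\infty .$$

The cases $s=0$ and $s=\infty$ are trivial.

In the plane, the angle $\Phi$ between $U$ and $U'$ is uniform and independent of their lengths, and $\mathrm Ee^{z\cos\Phi}=\sum_j(z/2)^{2j}/j!^2$. Therefore

$$\mu_s=p_0,\qquad \nu_s=\sum_{j\ge0}p_j^2,\qquad\text{where } p_j=\mathrm E\frac{e^{-sV}(sV)^j}{j!}.$$

Write $L(s)=\mathrm Ee^{-sV}$, $p=L(s)$ and $q_j=p(1-p)^j$. Then $\sum q_j^2=p/(2-p)$ and $\sum p_jq_j=pL(sp)$. From $\sum(p_j-q_j)^2\ge0$ we get

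$$\nu_s\ge2pL(sp)-\frac p{2-p}. \tag{6}$$

The density of $V$ is $\pi k$, so

$$T(s):=\frac{1/L(s)-1}s=\frac{\int_0^\infty e^{-sv}P(V>v)\,dv}{\int_0^\infty e^{-sv}\pi k(v)\,dv}.$$

This is the mean of the function $v\mapsto\int_0^\infty k(v+y)/k(v)\,dy$ under the density proportional to $e^{-sv}k(v)$. The function is nonincreasing by log-concavity, and the density decreases stochastically in $s$. Hence $T$ is nondecreasing, and

$$1/L(sp)-1=spT(sp)\le spT(s)=1-p .$$

Thus $L(sp)\ge1/(2-p)$, and (6) proves (2).

Next we use the identity

$$g-r=\frac{\mu(1+r)\{F(r)-\mu\}}{(1-\mu)^2}. \tag{7}$$

Since $0\le\mu\le F(\nu)\le F(r)$, it gives $g\ge r$. Also $g\le r/(1-r)$ for $r<1$, because this inequality rearranges to $(r-\mu)^2\ge0$. Therefore $r(\tilde H)\le\inf g\le r^*/(1-r^*)$ when $r^*<1$. When $r^*\ge1$ there is nothing to prove.

For sharpness we give a construction that works in any dimension $D\ge2$. Let $\rho$ satisfy A2, be continuous and vanish at infinity. Fix $H_2=h_2I$ and a value $b_2\ge0$ for $b(H_2)$, and let $g_2=g(H_2)$. Take $r_0<1$ slightly larger than $g_2/(1+g_2)$. By continuity, there is $H_1=h_1\mathrm{diag}(2,1,\dots,1)$ with $\mu(H_1)=r_0$, and $\nu(H_1)\le r_0$ by (5).

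For a quadratic trend with Hessian $M$, (3) equals $\{\kappa\,\mathrm{tr}(H^2M)/2\}^2$. The traces at $H_1$ and $H_2$ can be prescribed independently, so we can arrange that $b(H_2)=b_2$ and $r(H_1)=r_0$. Then $g(H_1)=r_0/(1-r_0)>g_2$, and $H_2$ is selected from the pair. As $r_0\downarrow g_2/(1+g_2)$, (1) shows that the loss tends to $\Lambda(H_2)$.

Finally, fix $b_2>0$ and let $h_2\to\infty$. Then $\mu(H_2),\nu(H_2)\to0$ and $\Lambda(H_2)\to1$. ■

**Proof of Result 2:** Fix $H$, write $b=b(H)$, and consider the bandwidths $\sqrt t\,H$. With $\psi(t)=1-\mu$ and $\chi(t)=1-\nu$, we have $1+g=(bt^2+2\psi-\chi)/\psi^2$. At $t=1$,

$$\tfrac12\psi^3g'=(r-1)(\psi-\psi')+\psi\big(\chi-\tfrac12\chi'-\psi'\big). \tag{8}$$

(a) By (4), $\psi-\psi'=\mathrm E\{1-e^{-sV}(1+sV)\}>0$. We claim that $\chi-\chi'/2\ge\psi'$. It is enough to check this for fixed $s<\infty$.

Put $\varphi(w)=1-e^{-sw/2}$. Since $1+y/2\le e^{y/2}$,

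$$\chi-\tfrac12\chi'=\mathrm E\{1-e^{-sW}(1+sW/2)\}\ge\mathrm E\varphi(W).$$

The variable $|U+U'|^2$ has the same law as $W$, and their sum is $2V+2V'$, where $V'=|U'|^2$. The function $\varphi$ is concave and subadditive, so

$$2\mathrm E\varphi(W)\ge\mathrm E\varphi(2V+2V')\ge\mathrm E\varphi(4V)=2\mathrm E\{e^{-sV}\sinh(sV)\}\ge2\mathrm E\{sVe^{-sV}\}=2\psi'.$$

This proves the claim. At a minimizer $g'=0$, so (8) gives $r(\tilde H)\le1$. The same bound is immediate for a limit $h\to0$. In both cases $r(\tilde H)\le\inf g$. If $r^*\ge1/2$, then $r(\tilde H)\le1\le2r^*$. Otherwise $r(\tilde H)\le r^*/(1-r^*)\le2r^*$.

(b) After rescaling, $K(u)=\pi^{-1}e^{-|u|^2}$. Then $\mu=\mathrm E(1+ts)^{-1}$ and $\nu=\mathrm E(1+2ts)^{-1}$. Put

$$x=\frac s{1+s},\qquad w=\frac{1-x}{(1+x)^2},\qquad A_j=\mathrm E(wx^j).$$

If $\mathrm Ex(1-x)=0$, then $\mu$ and $\nu$ are constant, both $g$ and $r$ increase with $t$, and there is nothing to prove. Assume otherwise. At $t=1$,

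$$\psi=\mathrm Ex,\quad \psi'=\mathrm Ex(1-x),\quad \chi-\psi=A_1+A_2,\quad \tfrac12\chi'=A_1,\quad \nu=A_0+A_1 .$$

Substitution in (8) gives

$$\tfrac12\psi^3g'=(b-A_1)\,\mathrm Ex^2+A_2\,\mathrm Ex(1-x). \tag{9}$$

Reweighting by an increasing function lowers the mean of a decreasing function. Applied to $(1+x)^{-2}$ and to $1-x$, this gives

$$\frac{\mathrm E\{x^2(1+x)^{-2}\}}{\mathrm Ex^2}\le\frac{A_1}{\mathrm Ex(1-x)},\qquad \frac{A_2}{\mathrm E\{x^2(1+x)^{-2}\}}\le\frac{A_0-A_1}{A_0}.$$

Multiplying these inequalities and using (9), we find that $g'(1)\ge0$ implies $b\ge A_1^2/A_0\ge A_1^2/\nu(1)$.

Let $y\ge0$ and $z=yA_1/\nu(1)$. Jensen's inequality with weights $(1+2s)^{-1}$ gives $\nu(1+y)\ge\nu(1)/(1+2z)$. Also $b(1+y)^2\ge b+\nu(1)z^2$. Hence $g'(1)\ge0$ implies

$$r(1+y)\ge b+\nu(1)\Big(z^2+\frac1{1+2z}\Big)\ge c_0\,r(1). \tag{10}$$

If $t=1$ minimizes $g$, then (9) also gives $r'(1)=2(b-A_1)\le0$. Since $r$ is convex, $r(t)\ge r(1)$ for $t\le1$, and the bound follows.

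If instead the infimum is approached as $t\to0$, there are $t_j\to0$ with $g'(t_j)\ge0$. Rescaling (10) gives $r(t)\ge c_0r(t_j)$ for $t\ge t_j$, and we let $j\to\infty$.

For equality take $s\equiv1$ and $b=1$. Then $g(t)=(1+t)^2+(1+2t)^{-1}$ is increasing, so $r(\tilde H)=1$. On the other hand $r(t)=t^2+(1+2t)^{-1}$ has minimum $c_0$. ■

**Proof of Result 3:** Take $\sigma=1$. All bounds below are uniform in $i$ and $H\in\mathcal H_n$, and hold on events of probability tending to one. The quantities $\mu$, $\nu$ and $\xi$ are computed with $\rho_n$.

*Step 1: the weights.* Put $n_H=n|H|$, $u_{ij}=H^{-1}(X_j-X_i)$ and $\Omega_i=H^{-1}(\Omega-X_i)$. Let $\zeta\ge0$ be a nonrandom, uniformly bounded function supported in the unit disc, possibly depending on $n$ and $H$. Write $I_i=\int_{\Omega_i}\zeta$.

Conditionally on $X_i$, Bernstein's inequality and a union bound show that $\sum_j\zeta(u_{ij})$ is within $C\{(n_HI_i\log n)^{1/2}+\log n\}$ of its mean. By uniform continuity of $f$, the mean is $\{1+o(1)\}n_Hf(X_i)I_i+O(1)$. Since $\log n=o(n_H^{1/2})$,

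$$\frac1{n_Hf(X_i)}\sum_j\zeta(u_{ij})=\{1+o(1)\}I_i+o(n_H^{-1/2}). \tag{11}$$

We use (11) for finitely many functions per bandwidth, splitting signed functions into positive and negative parts.

The weights are

$$S_{ij}=\frac{e_1^TM_i^{-1}(1,u_{ij}^T)^TK(u_{ij})}{n_Hf(X_i)},\qquad M_i=\int_{\Omega_i}(1,u^T)^T(1,u^T)K(u)\,du+o(1).$$

By convexity of $\Omega$ and the bounded eigenvalue ratio in A4, the set $\Omega_i\cap\{|u|\le1/2\}$ contains a disc of fixed radius. Hence $M_i^{-1}$ is bounded, and $|S_{ij}|\le Cn_H^{-1}1\{|u_{ij}|\le1\}$. By (11) and $|u_{ij}|=|u_{ji}|$, each row and column has at most $Cn_H$ nonzero entries. Absolute row and column sums are therefore bounded, and so is the operator norm $\|S\|$.

Call row $i$ *interior* if $\Omega_i$ contains the unit disc. The other rows form a fraction at most $\beta_n=o(1)$ of the total. In an interior row $M_i\to\mathrm{diag}(1,\kappa,\kappa)$, so

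$$S_{ij}=\{1+o(1)\}\frac{K(u_{ij})}{n_Hf(X_i)}\ge0. \tag{12}$$

*Step 2: a discrete version of (2).* Let $\mu_{(i)}=(SR)_{ii}$ and $\nu_{(i)}=(SRS^T)_{ii}$. The Cauchy–Schwarz inequality gives $\mu_{(i)}^2\le\nu_{(i)}$, and hence $\mu_n^2\le\nu_n$.

Consider an interior row. Its weights sum to one and $R$ has nonnegative entries, so $\nu_{(i)}\ge\sum_jS_{ij}^2\ge c/n_H$. Applying (11) to $K(u)\rho_n(Hu)$ gives

$$\mu_{(i)}\le\{1+o(1)\}\mu+o(n_H^{-1/2}).$$

If $\mu>0$, apply (11) also to $K\xi/\mu$. This function is bounded by (5), and its integral is $\nu/\mu\ge1/2$ by (2). Therefore $\sum_jS_{ij}\xi(u_{ij})=\{1+o(1)\}\nu$.

The continuous part of $\rho_n(H\cdot)$ defines a positive semidefinite inner product on measures. The Cauchy–Schwarz inequality for $\sum_jS_{ij}\delta_{u_{ij}}$ and $K(u)\,du$ gives $\{\sum_jS_{ij}\xi(u_{ij})\}^2\le\nu_{(i)}\nu$, since a nugget only increases $\nu_{(i)}$. Hence

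$$\nu_{(i)}\ge\max\big[\{1-o(1)\}\nu,\ c/n_H\big]. \tag{13}$$

This is also true when $\mu=0$, since then $\nu=0$.

Now use (2), together with $F(ax)\le aF(x)$ for $a\ge1$ and $F(x)\le\sqrt x$. For interior rows we obtain $\mu_{(i)}\le F(\nu_{(i)})+o(1)\sqrt{\nu_{(i)}}$. The remaining rows contribute at most $\min\{(\beta_n\nu_n)^{1/2},C\beta_n\}$ in absolute value to $\mu_n$. Averaging, and using that $F$ is concave and increasing, gives

$$-\min\{(\beta_nr_n)^{1/2},C\beta_n\}\le\mu_n\le F(r_n)+o(1)\sqrt{r_n}. \tag{14}$$

Suppose that $1-\mu_n\ge\epsilon_0$. There are three cases.

- If $\mu_n<0$, the lower bound in (14) gives $g_n\ge r_n(1-\beta_n)/(1+C\beta_n)^2$.
- If $\mu_n\ge0$ and $r_n\ge1$, then $F(r_n)\ge1>\mu_n$, and (7) gives $g_n\ge r_n$.
- If $\mu_n\ge0$ and $r_n<1$, then (7), (14) and $\mu_n\le\sqrt{r_n}$ give $g_n-r_n\ge-o(1)r_n/\epsilon_0^2$.

In all cases,

$$g_n\ge\{1-o(1)\}r_n. \tag{15}$$

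*Step 3: fluctuations.* Following Li (1985), put $\tilde S=(S-\mu_nI)/(1-\mu_n)$. Then $\mathrm{tr}(\tilde SR)=0$ and $\|\tilde S\|\le C$. With $d=\tilde S\mathbf m-\mathbf m$,

$$Q:=\mathrm{GCV}_c-\|\varepsilon\|_n^2=\|d+\tilde S\varepsilon\|_n^2-\frac2n\varepsilon^T(d+\tilde S\varepsilon).$$

Its conditional mean is $g_n=\|d\|_n^2+n^{-1}\|\tilde SR^{1/2}\|_F^2$. Write $\varepsilon=R^{1/2}z$ with $z$ standard normal. Then $Q-g_n=z^TGz-\mathrm{tr}\,G+a^Tz$, where

$$G=n^{-1}R^{1/2}(\tilde S^T\tilde S-\tilde S-\tilde S^T)R^{1/2},\qquad a=2n^{-1}R^{1/2}(\tilde S^T-I)d .$$

These satisfy $\|G\|\le C\eta_n$ and $\|G\|_F^2+|a|^2\le C\eta_ng_n$.

By the Hanson–Wright inequality (Rudelson and Vershynin, 2013) and the normal tail bound,

$$|z^TGz-\mathrm{tr}\,G+a^Tz|\le C\{(\|G\|_F+|a|)\sqrt x+\|G\|x\}$$

with probability at least $1-4e^{-x}$. Take $x$ to be a large multiple of $\log n$. For any fixed $\delta\in(0,1)$, a union bound then gives

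$$|Q-g_n|\le\delta g_n+C_\delta\eta_n\log n \tag{16}$$

simultaneously for all $H\in\mathcal H_n$ with $1-\mu_n\ge\epsilon_0$. The same argument gives $\big|\|SY-\mathbf m\|_n^2-r_n\big|\le\delta r_n+C_\delta\eta_n\log n$.

Let $H^*$ attain $r_n^*$. Since $Q(\hat H)\le Q(H^*)$,

$$(1-\delta)g_n(\hat H)\le(1+\delta)g_n(H^*)+2C_\delta\eta_n\log n .$$

Combine this with (15) and $g_n(H^*)\le r_n^*/(1-r_n^*)$, and choose $\delta$ small. This proves the first statement.

Using $\hat R$ multiplies the criterion by $1+o_p(1)\min(r_n,1)$. Since $\|\varepsilon\|_n^2=O_p(1)$, (15) and (16) show that this changes $Q$ by $o_p(g_n+\eta_n\log n)$, uniformly on $\mathcal H_n'$. Thus (16) remains valid with $2\delta$ in place of $\delta$ and a larger constant, and the second statement follows. ■

The Corollary follows because $\theta$ is arbitrary. For the exponential model, bounding $\lambda_{\max}(R)$ by the largest row sum and applying Bernstein's inequality gives $\eta_n=O_p(\ell_n^2+n^{-1}\log n)$. Let $h_n$ be the largest value of $\lambda_{\max}(H)$ on $\mathcal H_n$. By (13), $r_n^*\ge c\{\min(1,\ell_n^2/h_n^2)+(nh_n^2)^{-1}\}$. Hence $\eta_n\log n/r_n^*=O_p(\ell_n^2\log n+h_n^2\log^2n)$, as required in Section 3.

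**Proof of Result 4:** Apply (11) and (12) to the cells of a fixed fine partition of the unit disc. It follows that the measures $\sum_jS_{ij}\delta_{u_{ij}}$ converge weakly to $K(u)\,du$, uniformly over interior rows. The continuous part of $\rho$ is uniformly continuous on compact sets, and the nugget contributes $O(1/n_H)$. Therefore $\mu_{(i)}\to\mu(H)$ and $\nu_{(i)}\to\nu(H)$ in interior rows.

The smoother reproduces linear functions. By Taylor's theorem, the bias divided by $\ell_n^2$ equals $\kappa\,\mathrm{tr}\{H^2\nabla^2m(X_i)\}/2+o(1)$ in interior rows. In the other rows, whose fraction vanishes, all these quantities are bounded. Averaging gives $r_n\to r$ and $g_n\to g$. Since $\mu(H)<1$, (16) applies and completes the proof. ■

**Proof of Result 5:** (a) Take $\rho(u)=e^{-|u|^2/2}$, $H=hI$ and $b=0$, and let $Z$ be standard normal in $\mathbb R^D$. Then

$$g=\frac{\mathrm{Var}\,\hat K(hZ)}{\{1-\mathrm E\hat K(hZ)\}^2}.$$

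As $h\to0$, $\{1-\hat K(hZ)\}/h^2$ converges to $\kappa|Z|^2/2$ and is dominated by it. Hence $g\to\mathrm{Var}(|Z|^2)/D^2=2/D$ and $r\to1$. By (1), $\Lambda\to D/2$. The construction in the proof of Result 1 turns this into a loss arbitrarily close to $D/2$.

For the Gaussian kernel, the case $D=2$ is Result 1. Let $p=D/2>1$ and $c=(2^p-1)^2$. We have $\mu_s=(1+s)^{-p}$ and $\nu_s=(1+2s)^{-p}$. With $x=s/(1+s)$ and zero bias,

$$\Lambda=\frac{\{(1+x)^p-1\}^2}{1-(1-x^2)^p}\le\frac{(2^p-1)^2x^2}{x^2}=c .$$

Also $\Lambda\to c$ as $x\to1$, so the same construction gives the lower bound $c$.

For the upper bound, note that for $\mu\ge0$ the inequality $(r-\mu)^2\le cr(r-\mu^2)$ is equivalent to

$$\mu\le F_c(r):=\frac{y+1}c-\frac{c-1}{c(y-1)},\qquad y=\{c+c(c-1)r\}^{1/2}.$$

The function $F_c$ is increasing and concave, being an increasing concave function of $y$, which is itself increasing and concave in $r$. We have shown that $\mu_s\le F_c(\nu_s)$. By (4) and Jensen's inequality, $\mu\le F_c(\nu)\le F_c(r)$. Thus $\Lambda\le c$.

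(b) Let $\omega$ have the spectral distribution of $\rho(H\cdot)$, and put $x=\hat K(\omega)$. Then $\mu=\mathrm Ex$ and $\nu=\mathrm Ex^2$. The convolution $K*K$ is continuous and positive on the support of $K$, so $K\le C\,K*K$. Since $\rho\ge0$, this gives $0<\mu\le C\nu$.

We claim that there is $\gamma>0$, depending only on $K$ and $D$, such that

$$\nu-\mu^2\ge\gamma\mu(1-\mu)^2. \tag{17}$$

Suppose not, and take a sequence along which the ratio of $\nu-\mu^2$ to $\mu(1-\mu)^2$ tends to zero. Then $\mu/C\le\mu^2+o(\mu)$, so $\mu$ stays away from zero. Moreover, $(1-x)/(1-\mu)\to1$ in probability.

Now $\hat K$ vanishes at infinity, and $1-\hat K(v)$ is comparable to $|v|^2$ on bounded sets. Hence, with probability tending to one, $|\omega|/\sqrt{1-\mu}$ lies in a fixed interval $[a_1,a_2]$ with $a_1>0$. Along a subsequence, $\omega/\sqrt{1-\mu}$ converges in law to some $\omega_\infty$ with $|\omega_\infty|\ge a_1$. Its characteristic function $\rho_\infty$ is nonnegative.

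Choose a continuous integrable $\phi\ge0$ with $\phi(0)>0$ whose Fourier transform is supported in $\{|v|<a_1\}$. A product of Fejér kernels will do. Then $0<\int\phi\rho_\infty=\mathrm E\hat\phi(\omega_\infty)=0$, a contradiction. This proves (17).

If $r\ge\mu$, then $\Lambda\le1$. If $\nu\le r<\mu$, then $\mu-r\le\mu(1-\mu)$, and (17) gives

$$\Lambda\le\frac{\mu^2(1-\mu)^2}{\nu(\nu-\mu^2)}\le\frac C\gamma .$$

By (1), the loss is at most $\max(1,C/\gamma)$.

(c) The spectral distribution is uniform on the unit circle. For $H=hI$ we therefore have $\mu=\hat K(he_1)$, $\nu=\mu^2$ and

$$g=\frac{\beta h^4}{\{1-\hat K(he_1)\}^2}.$$

The continuous function $\{1-\hat K(he_1)\}/h^2$ vanishes at infinity. It is strictly smaller than its limit $\kappa/2$ at zero, because $1-\cos y<y^2/2$ for $y\ne0$. Thus the infimum of $g$ is approached only as $h\to0$, where $r\to1$. On the other hand, $r^*=\inf_h\{\beta h^4+\hat K(he_1)^2\}\to0$ as $\beta\to0$. The same conclusion holds in the limit with the two candidates consisting of a near-optimal bandwidth and a sufficiently small one, so the loss is unbounded. ■
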